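# On Optimal Rates for Uncoupled Learning in Monotone Games with Sampled Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone games in which, at each round, every player receives its own gradient only with some probability, which it need not control. We give a single-loop uncoupled method whose last iterate converges linearly for arbitrary probabilities. For convex–concave problems with nonlinear coupling, its rate is optimal among span methods for every choice of probabilities and block Lipschitz constants, up to a polylogarithmic factor in the smallest probability. For general monotone games with actions of bounded dimension, the number of gradients needed by each player grows only polylogarithmically with the number $n$ of players. Earlier bounds grow like $n$ under random sampling and like $\sqrt n$ under full feedback.

## 1 Introduction

We seek the solution $x^*$ of

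$$F(x)=0,\qquad x=(x_1,\dots,x_n)\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}=\mathbb R^d, \tag{1}$$

where $F=(F_1,\dots,F_n)$ is Lipschitz and $\mu$-strongly monotone. In a game, $F_i$ is the gradient of the loss of player $i$ in its own action, and $x^*$ is the Nash equilibrium.

At round $t$, player $i$ observes its gradient only if a coin $\xi_i^t$ equals $1$. The coins are independent, with $\mathbf P(\xi_i^t=1)=p_i\ge p_{\min}>0$. Let $m$ be the smallest positive integer with $2^{m-1}\ge 400m/p_{\min}$, and put

$$N=2^{m-1},\qquad \mathcal T=\{1,2,4,\dots,N\}.$$

Then $|\mathcal T|=m=O(\log(2/p_{\min}))$ and $N\le 800m/p_{\min}$.

> **Algorithm 1 (Multiscale reflection)**
>
> **Input:** $x^0\in\mathbb R^d$ and a stepsize $\gamma>0$. Set $x^t=x^0$ for $t<0$.
>
> **For** $t=0,1,2,\dots$, each player $i$:
>
> 1. plays $\displaystyle u_i^t=2x_i^t-\frac1m\sum_{\tau\in\mathcal T}\frac{x_i^t+x_i^{t-1}+\dots+x_i^{t-\tau+1}}{\tau}$;
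> 2. sets $\displaystyle x_i^{t+1}=x_i^t-\gamma\,\frac{\xi_i^t}{p_i}F_i(u^t)$.

A player who receives a gradient takes nearly a double step, and then withdraws the excess at an even pace in logarithmic time. Players exchange no messages, there are no inner loops or restarts, and $\mu$ need not be known.

Let $L$ be the Lipschitz constant of $F$, let $L_i$ be its Lipschitz constant in the variable $x_i$, and let $\ell=\max_iL_i$. Then $\ell\le L\le\sqrt n\,\ell$. The table gives the total number of single-player gradients, up to logarithms. The last three rows use $p_i=1/n$.

| Method | Gradients | When $L=\sqrt n\,\ell$ |
|---|---|---|
| Extragradient [7], full feedback | $nL/\mu$ | $n^{3/2}\ell/\mu$ |
| Randomized extrapolation [5] | $n^{3/2}L/\mu$ | $n^2\ell/\mu$ |
| Algorithm 1, any $F$ | $nL/\mu$ | $n^{3/2}\ell/\mu$ |
| Algorithm 1, $F$ convex–concave or affine, or all $d_i$ bounded | $n\ell/\mu$ | $n\ell/\mu$ |

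**Literature.** The feedback model is that of Zhou et al. [19], who prove asymptotic convergence. Player sampling for the extragradient method was analyzed in [6], with sublinear rates. Linear rates for randomized block methods are given in [8, 5], and optimistic block methods for nonmonotone inclusions in [13]. Diakonikolas [5] points out the lack of provable gains from block updates for monotone operators. She obtains such gains when the block constants are highly nonuniform, but for uniform constants her bound is worse than that of extragradient.

Sampling is known to help for linear systems and bilinear couplings [9, 4, 3]. Bounds for nonlinear couplings, in terms of an input-overlap parameter, appear in [12]. To our knowledge, Algorithm 1 is the first uncoupled method that solves nonlinear monotone games with $\widetilde O(\ell/\mu)$ gradients per player. Unlike [5, 8], we treat only unconstrained problems.

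Line 1 is a multiscale form of Malitsky's reflection $2x^t-x^{t-1}$ [11]. Summing monotonicity inequalities over time lags and passing to frequencies is the multiplier method of Zames and Falb [17]; see also [10]. Assumption 2 adapts the expected separable overapproximation (ESO) of Richtárik and Takáč [14, 15] to operators and to adaptively chosen directions.

## 2 Analysis

The analysis uses two assumptions. The second is verified in Section 3.

*Notation:* We write $\|h\|_v^2=\sum_iv_i\|h_i\|^2$, and $h_{[i]}$ for the vector that keeps block $i$ of $h$ and is zero elsewhere. Constants in $O(\cdot)$ are absolute. For $\alpha>0$, the Yosida approximation $F^\alpha(w)$ is the unique $q$ with $q=F(w-\alpha q)$. It is well defined by Minty's theorem, and it is monotone.

A sequence $h=(h^0,\dots,h^{2N-1})$ in $\mathbb R^d$ is *predictable* if $h^s$ is determined by the coins before round $s$. For such a sequence put

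$$M(h)=\sum_{s,i}(\xi_i^s-p_i)h^s_{[i]},\qquad [h]_v=\sum_{s,i}p_iv_i\,\mathbf E\|h_i^s\|^2 .$$

When the coins are revealed one at a time, $M(h)$ is a martingale that moves in one block at each step. In particular, $\mathbf EM(h)=0$ and $\mathbf E\|M(h)\|_v^2\le[h]_v$.

**Assumption 1 (Strong monotonicity).** $F$ is Lipschitz, and $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, with $\mu>0$.

We take $L_i$ to be the least constant with $\|F(x+h_{[i]})-F(x)\|\le L_i\|h_i\|$ for all $x,h$. Thus $\mu\le L_i\le L\le\mathbf L:=(\sum_iL_i^2)^{1/2}$.

**Assumption 2 (Operator ESO).** There are numbers $v_i\ge L_i$ such that, for all $\alpha>0$, all $w\in\mathbb R^d$ and all predictable $h,h'$,

$$\mathbf E\big\langle F^\alpha(w+M(h)),\,M(h')\big\rangle\le[h]_v+[h']_v. \tag{2}$$

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Under Assumptions 1 and 2, let*

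$$\Lambda=\max\Big\{\max_i\frac{v_i}{p_i},\ \min\Big\{\mathbf L,\frac{L}{\sqrt{p_{\min}}}\Big\}\Big\},\qquad 0<\gamma\le\frac{c}{m^4\Lambda}.$$

*Then, for all $t\ge0$,*

$$\mathbf E\|u^t-x^*\|^2\le\frac{Cm^2}{p_{\min}}\,(1-\gamma\mu)^t\,\|x^0-x^*\|^2. \tag{3}$$

*With the largest allowed stepsize, $O\big(m^4\frac\Lambda\mu\log\frac{2}{p_{\min}\epsilon}\big)$ rounds therefore reduce the expected squared error by a factor $\epsilon\in(0,1)$.*

*Proof.* Step 1 reduces (3) to a bound on a weighted sum of squared gradients. Steps 2–6 prove that bound.

**Setup.** Translate so that $x^*=0$, and put

$$\delta=\sqrt{\gamma\Lambda}\le\frac{\sqrt c}{m^2},\qquad \beta=\frac1{1-\gamma\mu},\qquad \vartheta=\beta^{2N}-1,\qquad R=\frac{\|x^0\|}\gamma .$$

Since $\mu/p_{\min}\le\Lambda$, we have $N\gamma\mu\le800m\delta^2$. For small $c$, this gives $\delta\le\frac12$ and $\vartheta=O(m\delta^2)\le1$.

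Fix a horizon $T_0$. Write $f^t=F(u^t)$ and $x^{t+1}=x^t-\gamma g^t$, where $g^t=f^t+\zeta^t$ and $\zeta_i^t=(\xi_i^t-p_i)f_i^t/p_i$. For the analysis, we set $\zeta^t=0$ for $t\ge T_0$. This leaves $u^0,\dots,u^{T_0}$ unchanged, so it suffices to prove (3) for the modified process. Its probability space is finite.

For $t<0$, set $u^t=f^t=g^t=\zeta^t=0$. Then $f^t=F(u^t)$ for all $t\in\mathbb Z$. Define

$$\pi_j=\frac1m\sum_{\tau\in\mathcal T,\ \tau>j}\frac1\tau\quad(j\ge0),\qquad k_j=1+\frac1m\sum_{\tau\in\mathcal T}\Big(1-\frac j\tau\Big)_+\quad(j\ge1),$$

and $k_j=0$ for $j\le0$. The $\pi_j$ sum to one, and $u^t=x^t+\sum_j\pi_j(x^t-x^{t-j})$ for $t\ge0$. With $(k*g)^t=\sum_jk_jg^{t-j}$, we have

$$u^t=\mathbf 1_{t\ge0}\,x^0-\gamma(k*g)^t. \tag{4}$$

The kernel satisfies $0\le k_j\le2$, $k_j=1$ for $j\ge N$, and

$$\sum_j|k_j-k_{j-1}|\le3,\qquad 0\le k_j-k_{j+1}=\pi_j\le\frac2{m(j+1)}\quad(j\ge1). \tag{5}$$

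For random sequences write

$$\langle y,z\rangle_\beta=\sum_{t\ge0}\beta^t\mathbf E\langle y^t,z^t\rangle,\qquad |y|_T^2=\sum_{0\le t<T}\beta^t\mathbf E\|y^t\|^2,\qquad |y|=|y|_\infty .$$

Let $(\Delta y)^t=y^t-y^{t-1}$ and $(\Sigma_\tau y)^t=y^t+\dots+y^{t-\tau+1}$. If $y$ vanishes at negative times, a delay of at most $2N$ rounds multiplies $|y|_T$ by at most $\sqrt2$. Both $|g|_T^2$ and $|\zeta|_T^2$ are at most $|f|_T^2/p_{\min}$.

**Step 1: an energy inequality.** Put

$$B_t=\sum_j\pi_j\|x^t-x^{t-j}\|^2,\qquad V_t=\|x^t\|^2+B_t,\qquad Q_t=\frac1m\sum_{\tau\in\mathcal T}\frac{\|x^t-x^{t-\tau}\|^2}{\tau}.$$

Expand $\|x^{t+1}\|^2+\sum_j\pi_j\|x^{t+1}-x^{t-j}\|^2$ and use $\pi_{j-1}-\pi_j=\mathbf 1_{j\in\mathcal T}/(mj)$. This gives

$$V_{t+1}+Q_{t+1}=V_t-2\gamma\langle g^t,u^t\rangle+2\gamma^2\|g^t\|^2 .$$

Jensen's inequality gives $\|u^t-x^t\|^2\le B_t$. Hence $\|u^t\|^2\le2V_t$ and $2\|u^t\|^2\ge V_t-3B_t$. As $\mathbf E\langle g^t,u^t\rangle\ge\mu\mathbf E\|u^t\|^2$, we obtain

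$$\mathbf E[V_{t+1}+Q_{t+1}]\le\mathbf E\big[\beta^{-1}V_t+3\gamma\mu B_t+2\gamma^2\|g^t\|^2\big]. \tag{6}$$

For $j<N$, the binary expansion of $j$ splits $x^t-x^{t-j}$ into increments with distinct lengths $\tau\in\mathcal T$. Cauchy–Schwarz with weights $\tau$ then gives

$$\sum_{t<T}\beta^tB_t\le2Nm\sum_{t<T}\beta^tQ_t .$$

Multiply (6) by $\beta^{t+1}$ and sum over $0\le t<T$. Since $6\beta\gamma\mu Nm=O(m^2\delta^2)\le\frac12$, we get

$$\beta^T\mathbf EV_T+\frac12\sum_{t\le T}\beta^t\mathbf EQ_t\le\gamma^2\big(R^2+4|g|_T^2\big). \tag{7}$$

Thus (3) follows once we show that $|f|=O(mR)$. Also, $x^{t+1}-x^{t+1-\tau}=-\gamma(\Sigma_\tau g)^t$, so (7) implies

$$|\Sigma_\tau g|_T^2\le2m\tau\big(R^2+4|g|_T^2\big),\qquad\tau\in\mathcal T. \tag{8}$$

**Step 2: the gradients vary slowly, and $|f|<\infty$.** Let $\|h\|_*=L\|h\|$ if $L/\sqrt{p_{\min}}\le\mathbf L$, and $\|h\|_*=\sum_iL_i\|h_i\|$ otherwise. In both cases $\|F(x+h)-F(x)\|\le\|h\|_*$.

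Moreover, $\mathbf E\|g^t\|_*^2\le2\Lambda^2\mathbf E\|f^t\|^2$. Indeed, the factor is at most $L^2/p_{\min}$ in the first case. In the second case it is at most $\mathbf L^2+\max_iL_i^2/p_i$, by independence of the coins.

Since $\|f^0\|\le\Lambda\|x^0\|$, relations (4) and (5) give

$$|\Delta f|_T\le\delta^2\big(R+6|f|_T\big). \tag{9}$$

Choose $\tau\in\mathcal T$ with $10m\le\tau\le20m$. By the triangle inequality, (8) and (9),

$$\tau|f|_T\le|\Sigma_\tau g|_T+|\Sigma_\tau\zeta|_T+\tau^2|\Delta f|_T\le\big(\sqrt{8m\tau}+6\tau^2\delta^2\big)|f|_T+C_0 .$$

Here $C_0$ does not depend on $T$, because $\zeta$ has finite support. The coefficient in parentheses is at most $0.95\tau$ for small $c$. Hence $|f|<\infty$, and all series below converge absolutely.

**Step 3: the gradient is almost uncorrelated with recent noise.** Let $t\ge0$, $1\le W\le2N$, and let $c_1,\dots,c_W\in[-1,1]$ be constants. Put $S=\sum_{j=1}^W\mathbf E\|f^{t-j}\|^2$. We claim that

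$$\Big|\mathbf E\Big\langle f^t,\sum_{j=1}^Wc_j\zeta^{t-j}\Big\rangle\Big|\le\delta\big(W\,\mathbf E\|f^t\|^2+6S\big). \tag{10}$$

Define

$$Y=-\gamma\sum_{j=1}^Wk_j\zeta^{t-j},\qquad D=-\gamma\sum_{j=1}^Wk_jf^{t-j},\qquad Z=\frac\gamma\delta\sum_{j=1}^Wc_j\zeta^{t-j}.$$

By (4), $u^t=w+Y+D$, where $w$ is determined by the coins before round $t-W$. Take $\alpha=2\gamma W$ and $q=F^\alpha(w+Y+Z)$. Monotonicity at the points $u^t$ and $w+Y+Z-\alpha q$ gives

$$\langle f^t,Z\rangle\le\langle q,Z\rangle+\langle f^t-q,D+\alpha q\rangle\le\langle q,Z\rangle+\frac{\|\alpha f^t+D\|^2}{4\alpha}.$$

The second inequality is $\langle a,a'\rangle\le\|a+a'\|^2/4$. Since $\mathbf E\|D\|^2\le4\gamma^2WS$, the last term has expectation at most $\gamma W\mathbf E\|f^t\|^2+\gamma S$.

Conditionally on the coins before round $t-W$, both $Y+Z$ and $Z$ have the form $M(h)$. Their coefficients on $\zeta^{t-j}$ are bounded by $2\gamma/\delta$ and $\gamma/\delta$, respectively. So (2) gives

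$$\mathbf E\langle q,Z\rangle\le5(\gamma/\delta)^2\Lambda S=5\gamma S.$$

This proves one side of (10). Replacing $c_j$ by $-c_j$ proves the other.

**Step 4: monotonicity at all dyadic lags.** We have

$$\sum_{t\in\mathbb Z}\sum_{\tau\in\mathcal T}\frac{\beta^t}\tau\,\mathbf E\langle f^{t+\tau}-f^t,\ u^{t+\tau}-u^t\rangle\ge0 .$$

Define

$$\eta_j=\sum_{\tau\in\mathcal T}\frac{\beta^{-\tau}(k_j-k_{j-\tau})+(k_j-k_{j+\tau})}\tau .$$

Collecting the terms that multiply $f^t$ and substituting (4), we find

$$\gamma\langle f,\eta*g\rangle_\beta\le\sum_{t\ge0}\beta^t\Big(\sum_{\tau\in\mathcal T,\ \tau>t}\frac{\beta^{-\tau}}\tau\Big)\mathbf E\langle f^t,x^0\rangle\le3\,|f|\,\|x^0\| .$$

The last step is Cauchy–Schwarz, since the inner sum is at most $2\beta^{-t}/(t+1)$.

The kernel $\eta$ vanishes outside $-N<j<2N$, and $|\eta_j|\le14/j$ for $j\ge1$. To see this, use (5). The forward differences contribute at most $2/j$. The backward differences contribute at most $4/j$ from $\tau\le j/2$, and at most $8/j$ from $\tau>j/2$.

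In $\langle f,\eta*\zeta\rangle_\beta$, the terms with $j\le0$ have mean zero. Split the others into the $m$ ranges $\tau\le j<2\tau$, and apply (10) with $W=2\tau$. Each range contributes at most

$$\frac{14\delta}\tau(2\tau+24\tau)|f|^2=364\,\delta|f|^2$$

in absolute value. Therefore

$$\langle f,\eta*f\rangle_\beta\le3R|f|+364\,m\delta|f|^2. \tag{11}$$

**Step 5: damping at every frequency.** Let $\eta^0$ be the kernel $\eta$ with $\beta$ replaced by $1$. We claim that every square-summable sequence $(y^t)_{t\in\mathbb Z}$ satisfies

$$\frac15\|y\|_2^2\le2m\langle y,\eta^0*y\rangle+\frac{\|\Sigma_Ny\|_2^2}{N^2}+320m^2\|\Delta y\|_2^2, \tag{12}$$

where the norms and the inner product are the unweighted ones.

For $0<|\omega|\le\pi$, put

$$s=|1-e^{\mathrm i\omega}|,\qquad \psi=\sum_{\tau\in\mathcal T}\frac{|1-e^{\mathrm i\tau\omega}|^2}\tau .$$

The part $\mathbf 1_{j\ge1}$ of $k$ contributes $\sum_\tau(\cos\tau\omega-1)/\tau=-\psi/2$ to $\operatorname{Re}\widehat{\eta^0}(\omega)$. By Fejér's identity,

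$$\sum_{|j|<\tau}\Big(1-\frac{|j|}\tau\Big)e^{\mathrm ij\omega}=\frac{|1-e^{\mathrm i\tau\omega}|^2}{\tau s^2},$$

the rest of $k$ contributes $\psi\big(\frac{\psi}{2ms^2}-\frac12\big)$. Hence

$$2m\operatorname{Re}\widehat{\eta^0}(\omega)=\psi^2/s^2-2m\psi .$$

We have $\psi\le\sum_\tau\min\{\tau s^2,4/\tau\}\le8s$, so $2m\psi\le\frac15+320m^2s^2$. There are now two cases.

- If $|\omega|\ge\pi/N$, some $\tau\in\mathcal T$ has $\pi/2\le\tau|\omega|\le\pi$. Then $\psi\ge2/\tau\ge2s/\pi$, so $\psi^2/s^2\ge4/\pi^2$.
- If $|\omega|\le\pi/N$, the symbol of $\Sigma_N/N$ has squared modulus $\frac{\sin^2(N\omega/2)}{N^2\sin^2(\omega/2)}\ge4/\pi^2$.

Since $4/\pi^2>2/5$, Parseval's identity gives (12).

**Step 6: conclusion.** Apply (12) to $y^t=\beta^{t/2}f^t$ and take expectations. The left side becomes $|f|^2/5$. We bound the three terms on the right.

By (5), $\|\eta\|_1\le6m$ and $\|\eta-\eta^0\|_1\le3m\vartheta$. Thus $\sum_j|\beta^{j/2}\eta_j-\eta_j^0|\le9m\vartheta$, and (11) gives

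$$\mathbf E\langle y,\eta^0*y\rangle\le3R|f|+(364m\delta+9m\vartheta)|f|^2 .$$

Orthogonality of the noise gives $|\Sigma_N\zeta|^2\le2N|f|^2/p_{\min}$. With (8), this yields $|\Sigma_Nf|^2\le4mNR^2+20mN|f|^2/p_{\min}$. As $Np_{\min}\ge400m$,

$$\frac{\mathbf E\|\Sigma_Ny\|_2^2}{N^2}\le\frac{2|\Sigma_Nf|^2}{N^2}+2\vartheta^2|f|^2\le R^2+\Big(\frac1{10}+2\vartheta^2\Big)|f|^2 .$$

Finally, (9) gives $(\mathbf E\|\Delta y\|_2^2)^{1/2}\le\delta^2R+(6\delta^2+\vartheta)|f|$.

Combining these bounds with $\vartheta=O(m\delta^2)$ and $m\delta\le1$, we get

$$\Big(\frac1{10}-O(m^2\delta)\Big)|f|^2\le6mR|f|+O(R^2).$$

Since $m^2\delta\le\sqrt c$, a small enough $c$ gives $|f|=O(mR)$. Now (7) proves (3). ∎

## 3 Monotone operators and ESO

We now find weights $v$ for Assumption 2. Call $F$ *convex–concave* if $F=J\nabla\phi$ for a differentiable function $\phi$ and a diagonal matrix $J$ with entries $\pm1$. Monotonicity then makes $\phi$ convex in the variables with sign $+1$ and concave in the others. A block may contain variables of both kinds.

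**Theorem 4.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(a) $F$ is arbitrary and $v_i=L$.*

*(b) $F$ is affine and $v_i=L_i$.*

*(c) $F$ is convex–concave and $v_i=\frac32L_i$.*

*(d) $F$ is arbitrary, all $d_i\le b$, and*

$$v_i=C_1\,b\,\log^5\!\Big(\frac{2d}{p_{\min}}\Big)\Big(\lambda+\frac{L_i^2}\lambda\Big).$$

*Here $\lambda>0$ is arbitrary and $C_1$ is an absolute constant.*

*Proof.* We first show that $F^\alpha$ inherits the constants $L$ and $L_i$. Let $q=F^\alpha(w)$, $q'=F^\alpha(w+z)$ and $y=w-\alpha q$. Monotonicity at the points $w+z-\alpha q'$ and $y+z$ gives

$$\|q'-q\|^2\le\langle F(y+z)-F(y),\,q'-q\rangle .$$

Hence $\|q'-q\|\le\|F(y+z)-F(y)\|$, as required. Below we write $M=M(h)$ and $M'=M(h')$.

**(a)** Since $\mathbf EM'=0$, the left side of (2) is at most $L\,\mathbf E[\|M\|\|M'\|]$, which is at most $[h]_v+[h']_v$.

**(b)** The map $F^\alpha$ is affine. Let $A_{ij}$ be the blocks of its matrix. Distinct martingale increments are uncorrelated, so the left side of (2) equals $\sum_i\mathbf E\langle A_{ii}M_i,M'_i\rangle$. Now use $\|A_{ii}\|\le L_i$.

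**(c)** Consider the saddle envelope (cf. [2])

$$\phi^\alpha(w)=\phi(w-\alpha q)+\frac\alpha2\langle Jq,q\rangle,\qquad q=F^\alpha(w).$$

As $q$ is Lipschitz in $w$, Taylor expansion gives $\phi^\alpha(w+z)=\phi^\alpha(w)+\langle Jq,z\rangle+o(\|z\|)$. So $F^\alpha=J\nabla\phi^\alpha$, and $\phi^\alpha$ is convex–concave.

Split $M'=M'_++M'_-$ according to the signs in $J$. Convexity and concavity give

$$\langle F^\alpha(w+M),M'\rangle\le\phi^\alpha(w+M+M'_+)-\phi^\alpha(w+M+M'_-).$$

Let $Z$ be either of $M+M'_\pm$. Reveal the coins one at a time and expand $\phi^\alpha$ at each increment. The linear terms have mean zero, so

$$|\mathbf E\phi^\alpha(w+Z)-\phi^\alpha(w)|\le\frac12\sum_iL_i\mathbf E\|Z_i\|^2 .$$

Adding the two estimates bounds the left side of (2) by $\sum_iL_i\,\mathbf E\big[\frac32\|M_i\|^2+\|M_i'\|^2\big]$.

**(d)** There is now no potential function. We show instead that the values of a monotone operator form a class with small covering numbers.

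*Reduction to an odd operator.* Let $\Omega$ multiply block $i$ by $\lambda+L_i^2/\lambda$, and put

$$G(z)=\Omega^{-1/2}\big(F^\alpha(w+\Omega^{-1/2}z)-F^\alpha(w)\big).$$

Then $G$ is monotone, $G(0)=0$, and $G$ is $1$-Lipschitz in each scalar coordinate. In particular, it is $\sqrt d$-Lipschitz.

Put $P=4dN/p_{\min}$, so that $\log P=O(\log(2d/p_{\min}))$. Write $[h]$ for $[h]_v$ with unit weights. After rescaling $h,h'$ by $\Omega^{1/2}$, it suffices to prove

$$\mathbf E\langle G(M),M'\rangle\le O(b\log^5P)\,([h]+[h']). \tag{13}$$

The odd part $G_o(z)=\frac12(G(z)-G(-z))$ has the same properties as $G$. Add the monotonicity inequalities for the pairs $(z,z')$ and $(-z,z')$, and use $\langle G(-z'),z'\rangle\le0$. This gives

$$\langle G(z),z'\rangle\le\langle G_o(z),z'\rangle+\langle G_o(z),z\rangle+2\langle G_o(z'),z'\rangle .$$

We may therefore assume that $G$ is odd.

*Fat-shattering dimension.* For $r>0$, define

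$$\rho(z)^2=\langle G(z),z\rangle+\|z\|^2,\qquad K_r=\{G(z):\rho(z)\le r\}.$$

Let $\sigma$ have independent uniform signs on a set of $k$ scalar coordinates and zeros elsewhere. Put $z'=r\sigma/\sqrt k$. Oddness gives $\mathbf EG(z')=0$, so the Efron–Stein inequality gives $\mathbf E\|G(z')\|^2\le r^2$.

For every $z$ with $\rho(z)\le r$, monotonicity yields

$$\langle G(z),z'\rangle\le\langle G(z),z\rangle+\langle G(z'),z'-z\rangle\le r^2+2r\|G(z')\| .$$

Consequently,

$$\mathbf E\sup_{y\in K_r}\langle y,\sigma\rangle\le3r\sqrt k. \tag{14}$$

Since $K_r=-K_r$, the case $k=1$ shows that $K_r\subseteq[-3r,3r]^d$.

A set $H$ of coordinates is *$a$-shattered* by $K$ if there are levels $(l_j)$ such that, for each sign pattern $\sigma$ on $H$, some $y\in K$ has $\sigma_j(y_j-l_j)\ge a$ for all $j\in H$. Let $\operatorname{fat}_K(a)$ be the largest size of such a set. On a shattered set, the left side of (14) is at least $ak$ (a standard argument; see [16]). Hence

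$$\operatorname{fat}_{K_r}(a)\le9r^2/a^2 .$$

*Chaining.* We use two known facts.

1. If $K\subseteq[-B,B]^d$ and $0<a\le B$, then $K$ has an $a$-net in $\ell_\infty$ whose log-cardinality is $O\big((1+\operatorname{fat}_K(a/4))\log^2(2dB/a)\big)$ [1].
2. Martingale differences $X_s\in\mathbb R^\nu$ satisfy $\mathbf E\|\sum_sX_s\|_\infty^2\le O(\log2\nu)\sum_s\mathbf E\|X_s\|_\infty^2$. This is Nemirovski's inequality. It follows from the $(q-1)$-smoothness of $\frac12\|\cdot\|_q^2$ with $q=2+\log\nu$.

Take nets of $K_r$ at the scales $a_l=3r2^{-l}$, for $0\le l\le\lceil\log_2\sqrt d\rceil$, starting from the net $\{0\}$. Each $y\in K_r$ is a sum of differences between consecutive net points, plus a remainder of Euclidean norm at most $3r$. The differences at level $l$ have $\ell_\infty$-norm at most $3a_l$, and the logarithm of their number is $O(4^l\log^2 2d)$.

An increment $X$ supported on one block satisfies $|\langle y,X\rangle|\le\sqrt b\,\|y\|_\infty\|X\|$. Apply the second fact at each level, and sum the $O(\log 2d)$ levels by Minkowski's inequality. For every $Z=M(h'')$ with $h''$ predictable, this gives

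$$\mathbf E\sup_{y\in K_r}\langle y,Z\rangle^2\le O(b\log^42d)\,r^2\,[h'']. \tag{15}$$

*Removing the fixed radius.* Let

$$S_s=\sum_{s'\le s}\sum_ip_i\big(\|h_i^{s'}\|^2+\|h_i'^{\,s'}\|^2\big),\qquad S=S_{2N-1}.$$

Then $S_s$ is known before round $s$, and $\mathbf ES=[h]+[h']$. The partial sums of $M$ and $M'$ through round $s$ have norm at most $\sqrt{2NS_s/p_{\min}}$. Hence $\|G(M)\|\le\sqrt{PS}$ and $\rho(M)\le\sqrt{PS}$.

For each $r\in2^{\mathbb Z}$, let $Z_r$ be the part of $M'$ coming from the rounds with $r^2/P^3<S_s\le r^2$. This selection is predictable, and each round is selected for $O(\log P)$ values of $r$. By (15),

$$X^2:=\sum_{r\in2^{\mathbb Z}}r^{-2}\sup_{y\in K_r}\langle y,Z_r\rangle^2\qquad\text{satisfies}\qquad\mathbf EX^2\le O(b\log^5P)\,\mathbf ES .$$

If $S=0$, then $M=M'=0$. Otherwise, let $r$ be the least power of two that is at least $\max\{\rho(M),\sqrt S\}$. Then $G(M)\in K_r$ and $r\le2\sqrt{PS}$.

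The difference $M'-Z_r$ comes from the initial rounds with $S_s\le r^2/P^3$. Its norm is therefore at most $r/P\le2\sqrt{S/P}$. It follows that

$$\langle G(M),M'\rangle\le2S+rX\le2S+\frac12\big(\rho(M)^2+S\big)+2X^2 .$$

Taking expectations,

$$\mathbf E\langle G(M),M'\rangle\le\frac12\mathbf E\langle G(M),M\rangle+O(b\log^5P)\,([h]+[h']).$$

The choice $h'=h$ bounds $\mathbf E\langle G(M),M\rangle$. Substituting that bound proves (13). ∎

We do not know whether the factor $b$ in part (d) can be removed.

## 4 Optimal probabilities

Theorem 3 holds for whatever probabilities the environment imposes. Suppose now that we may choose them, subject to a budget $\sum_ip_i\le B$ of expected gradients per round, where $1\le B\le n$.

As in [14], every such choice has $\max_iv_i/p_i\ge\sum_iv_i/B$. It also has $\max_iv_i/p_i\ge\max_iv_i$. The probabilities

$$p_i=\min\Big\{1,\ \frac B2\Big(\frac{v_i}{\sum_jv_j}+\frac1n\Big)\Big\} \tag{16}$$

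attain the larger of these two bounds within a factor of two. They also keep $m=O(\log2n)$. In case (d), the logarithmic factor in $v$ cancels from (16), so the definition is not circular.

**Serial setting.** Take $B=1$, so that $\Lambda\le2\sum_iv_i$. For convex–concave or affine $F$, with blocks of any dimension, the expected number of gradients is

$$O\Big(\frac{\sum_iL_i}\mu\,\log^4(2n)\,\log\frac{2n}\epsilon\Big). \tag{17}$$

For general $F$, choosing $\lambda=\mathbf L/\sqrt n$ gives

$$O\Big(\frac{b\sqrt n\,\mathbf L}\mu\,\log^9(2d)\,\log\frac{2n}\epsilon\Big).$$

Since $\sqrt n\,\mathbf L\le n\ell$, this is $\widetilde O(n\ell/\mu)$ when $b$ is bounded. Uniform probabilities give the same order, with $\lambda=\ell$.

**Parallel setting.** For convex–concave or affine $F$, the choice (16) gives $\Lambda=O(\sum_iL_i/B+\mathbf L)$. The speedup is linear up to $B=\sum_iL_i/\mathbf L$. At that budget the method takes $\widetilde O(\mathbf L/\mu)$ rounds, and its gradient count is still (17).

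**Most of the feedback can be dropped.** Let $F$ be convex–concave with all $L_i\le\ell$, and take $p_i=n^{-1/2}$. Algorithm 1 needs $\widetilde O(\sqrt n\,\ell/\mu)$ rounds. By Theorem 5 below, span methods with full feedback need this many rounds in the worst case. Yet each player sees only $\widetilde O(\ell/\mu)$ gradients.

## 5 Lower bounds

A *span method* starts at $x^0=0$ and plays one point per round. Block $i$ of each played point, and of the output, lies in the span of the gradients received so far by player $i$. The method may be randomized and centrally coordinated. Algorithm 1 and extragradient are span methods. The next result uses the standard tridiagonal chain construction; see [18].

**Theorem 5.** *Fix numbers $L_i\ge2\mu$, probabilities $p_i$, and $\epsilon\in(0,\frac12)$. For each statement below there is an affine, convex–concave, $\mu$-strongly monotone operator, with block constants at most $L_i$, on which it holds for every span method whose output satisfies $\mathbf E\|u-x^*\|^2\le\epsilon\|x^*\|^2$.*

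*(i) The number of rounds is at least $\frac1{6\mu}\max\{\max_iL_i/p_i,\ \mathbf L\}\log\frac1{2\epsilon}$.*

*(ii) The expected number of gradients is at least $\frac1{6\mu}\big(\sum_iL_i\big)\log\frac1{2\epsilon}$, even if the method selects the players itself.*

*Proof.* For $\kappa>0$, let $q\in(0,1)$ solve $1/q-q=1/\kappa$. Then $q^2\ge e^{-1/\kappa}$. On $\mathbb R^D$ define

$$(A_\kappa z)_j=\kappa(z_{j+1}-z_{j-1}),\qquad z_0=0,\quad z_{D+1}=qz_D .$$

This matrix is monotone, has norm at most $3\kappa$, and becomes symmetric when row $j$ is multiplied by $(-1)^j$.

The solution of $(I+A_\kappa)z=\kappa e_1$ is $z^*=(q,q^2,\dots,q^D)$. Choose $D$ so large that $q^{2D}\le\epsilon$ for all values of $\kappa$ used below. Then any $z$ supported on the first $k$ coordinates satisfies

$$\|z-z^*\|^2\ge(e^{-k/\kappa}-\epsilon)\|z^*\|^2. \tag{18}$$

For (i), take a unit vector $a\in\mathbb R^n$ with $\kappa|a_i|\le L_i/(6\mu)$ for all $i$, and let

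$$F_i(x)=\mu\Big(x_i+a_i\Big(A_\kappa\sum_ja_jx_j-\kappa e_1\Big)\Big).$$

The block constants are at most $\mu(1+3\kappa|a_i|)\le L_i$, and $x_i^*=a_iz^*$. We make two choices.

- Let $a_i=L_i/\mathbf L$ and $\kappa=\mathbf L/(6\mu)$. After $t$ rounds, every block is supported on its first $t$ coordinates.
- Let $a$ be the $i$-th unit vector and $\kappa=L_i/(6\mu)$. The support of block $i$ grows by at most one per observation, so its expected length is at most $p_it$.

Inequality (18) and Jensen's inequality give (i).

For (ii), put a separate chain with $\kappa_i=L_i/(6\mu)$ in each block. Scale the constant terms so that $\|x_i^*\|^2=L_i$. If player $i$ has received $k_i$ gradients, the relative squared error is at least

$$\sum_i\frac{L_i}{\sum_jL_j}\,e^{-6\mu k_i/L_i}-\epsilon\ \ge\ \exp\Big(-\frac{6\mu\sum_ik_i}{\sum_jL_j}\Big)-\epsilon .$$

Taking expectations and applying Jensen's inequality once more gives (ii). ∎

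For convex–concave problems, Theorems 3–5 therefore determine the number of rounds needed by span methods for every vector of probabilities. Up to a polylogarithmic factor in $1/p_{\min}$, it equals

$$\frac1\mu\Big(\max_i\frac{L_i}{p_i}+\mathbf L\Big)\log\frac1\epsilon\qquad(\epsilon\le\tfrac14).$$
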